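\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ex}[theo]{Example}
\newtheorem{rem}[theo]{Remark}
\newcommand{\proof}{\noindent{\bf Proof :} }
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}\medskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\numberwithin{equation}{section}

\title{Domination in law by marginalization for rare event simulation in switching diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Replacing the mode of a switching diffusion by its Wonham filter is known to reduce the asymptotic variance of multilevel splitting. We compare the whole distributions of the two estimators. Once the values below an arbitrarily small threshold are grouped together, the law of the marginalized estimator is at most a constant times the law of the classical one, with the same constant for every number of particles. This holds for a large class of selection rules, and it orders the errors on the Gaussian, moderate and large deviation scales at once. The variances themselves need not be ordered for a finite population.
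\end{abstract}

\section{Introduction}
Small probabilities of failure have to be estimated in air traffic management, reliability and insurance, and the system at risk often moves among several regimes. A common model is a switching diffusion. This is a strong Markov process $(X(t),\theta(t))$ on $\RR^d\times\{1,\ldots,m\}$, with a given initial law, such that
\begin{gather}
dX(t)=b(X(t))1_{\theta(t)}\,dt+dW(t),\label{sde}\\
P[\theta(t+h)=j\mid X(t)=x,\ \theta(t)=i]=\delta_{ij}+\lambda_{ij}(x)h+o(h).\label{rates}
\end{gather}
Here $W$ is a Wiener process, $b$ takes values in $\RR^{d\times m}$, $1_i$ is the $i$th unit vector and $\Lambda=(\lambda_{ij})$ is the rate matrix. We wish to estimate the probability $p$ that $X$ enters a critical set $B$ by time $T$.

Multilevel splitting \cite{GLA}, \cite{CER} does so by moving $N$ particles through $n$ nested sets. The classical estimator $Z^N$ uses particles that follow $(X,\theta)$. Goswami and Le Gland \cite{GL} proposed an estimator $\bar Z^N$ whose particles follow $(X,\pi)$, where $\pi$ is the Wonham filter of $\theta$. Their main result, \cite[Theorem 5.3]{GL}, is the inequality $\bar V_n\le V_n$ between the two asymptotic variances. For Rao--Blackwellized particle filters such an inequality is due to Chopin \cite{CHO}, and the difference of the variances is computed in \cite{LSO}. Bon and Lee \cite{BL} have recently obtained a variance ordering for a general class of transformations of Feynman--Kac models, with a formula for the gain and a condition for strictness.

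All of these results compare Gaussian limits. They give no information on a finite population, or on errors of order larger than $N^{-1/2}$. For a single particle system we refer to \cite{CDG} for the second moment at finite $N$, and to \cite{DG}, \cite{DGN} for large and moderate deviations. Br\'ehier \cite{BRE} compares the rate functions of splitting and of crude Monte Carlo in an idealized setting. We know of no earlier comparison of the distributions of marginalized and classical splitting estimators.

We prove that for every $\delta>0$ there is a constant $K$ such that
\begin{equation}\label{main}
E\,\ell(\bar Z^N)\le K\,E\,\ell(Z^N)
\end{equation}
for \emph{every} $N\ge1$ and \emph{every} function $\ell\ge0$ that is constant on $[0,\delta)$ (Theorem \ref{th:main}). No convexity or continuity of $\ell$ is needed. Apart from mild regularity, we assume only that the levels can be crossed one at a time. The result covers multinomial and residual selection, selection that keeps all survivors, and stratified or systematic selection in random order. The inequality $\bar V_n\le V_n$ is what remains of \eqref{main} in the Gaussian limit. For multinomial selection we also determine the law of the numbers of survivors up to bounded factors. When $\bar V_n<V_n$, we deduce that a small fixed relative error is exceeded exponentially less often after marginalization (Theorem \ref{th:rate}). On the other hand, for each $N\ge2$ there is a switching diffusion with $\Var\bar Z^N>\Var Z^N$ (Example \ref{ex:var}). So the literal extension of the theorem of \cite{GL} to finite $N$ is false.

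Our approach is to write the law of the interacting system exactly in terms of the $N$th power of a generating function of trees. The conditioning argument of \cite{CHO} and \cite{GL} is then applied to this function in place of a variance. Two classical devices are used: the representation of random allocations by conditioned independent variables (see \cite{JAN}), and exponential tilting followed by a local limit estimate, as in \cite{BR}.

Section 2 describes the two particle systems. In Section 3 we derive the exact formula and compare the generating functions. Their coefficients are estimated in Section 4. Section 5 contains the comparison theorems, and Section 6 concludes with three examples.

\section{Wonham Filter and Multilevel Splitting}
We assume that $b$ is measurable and locally bounded and that the process \eqref{sde}--\eqref{rates} does not explode. Let $B=B_n\subset\cdots\subset B_0=\RR^d$ be closed sets and put
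$$T_k=\inf\{t\ge0:X(t)\in B_k\},\qquad S_k=T_k\wedge T,\qquad A_k=\{T_k\le T\}.$$
Thus $\Omega=A_0\supset A_1\supset\cdots\supset A_n$. We assume $p=P(A_n)>0$ and write $p_k=P(A_k\mid A_{k-1})$. Except in Lemma \ref{lem:nd} and in the examples, $(A_k)$ may be any such decreasing sequence of events.

A \emph{history} is a sequence $H=(H_0,\ldots,H_n)$ of random elements of standard Borel spaces such that $H_{k-1}$ and the indicator $I_{A_k}$ are measurable functions of $H_k$. It is automatically a Markov chain. We write $\HH_k=\sigma(H_k)$, and call a second history $\bar H$ \emph{coarser} than $H$ if $\bar\HH_k\subset\HH_k$ for all $k$. A bar always marks the objects attached to $\bar H$. The pair of interest consists of the stopped paths
\begin{equation}\label{hist}
H_k=\big(X(t\wedge S_k),\theta(t\wedge S_k)\big)_{t\le T},\qquad \bar H_k=\big(X(t\wedge S_k)\big)_{t\le T}.
\end{equation}
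A transition of $H$ is obtained by continuing \eqref{sde}--\eqref{rates} from the current state. The conditional law of the future of $X$ given its own past depends only on the current values of $X$ and of the Wonham filter $\pi^i(t)=P(\theta(t)=i\mid X(s),\,s\le t)$. A transition of $\bar H$ is therefore obtained by continuing the diffusion
$$dX=b(X)\pi\,dt+d\tilde W,\qquad d\pi=\Lambda(X)^*\pi\,dt+(\mathrm{diag}(\pi)-\pi\pi^*)\,b(X)^*\,d\tilde W$$
of \cite[Theorem 2.2]{GL}, where $\tilde W$ is a Wiener process and $*$ denotes transposition. As in the variance formulas of \cite{GL}, transitions are taken to be simulated exactly.

The splitting algorithm for a history $H$ starts from $N$ independent copies of $H_0$. These are the $N_0=N$ survivors of level $0$. Suppose that level $k<n$ has $N_k=s\ge1$ survivors. A \emph{selection rule} draws offspring numbers $(j_1,\ldots,j_s)$ with sum $N$, from a law that depends only on $(N,k,s)$. The $i$th survivor has $j_i$ children, and each child makes an independent transition of the chain. The children are listed in the order of their parents, and $N_{k+1}$ is the number of them for which $A_{k+1}$ occurs. After an extinction all counts are zero. We put
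$$\bN=(N_1,\ldots,N_n),\qquad Z^N=\prod_{k=1}^n\frac{N_k}{N}.$$
At each level we allow a rule of one of two types.
\begin{itemize}
\item[(a)] Every survivor receives $r$ children, where $r=r(N,k,s)$ is an integer in $[0,N/s]$. The other $N-rs$ children choose their parents independently and uniformly.
\item[(b)] The vector $(j_1,\ldots,j_s)$ is exchangeable and $j_i\le CN/s$, for a fixed constant $C\ge1$.
\end{itemize}
In (a), $r=0$ is multinomial selection. With the histories \eqref{hist} it gives the two estimators compared in \cite[Theorem 5.3]{GL}. The choice $r=1$ keeps all survivors, as does the selection step of \cite[Remark 5.4]{GL}, and $r=\lfloor N/s\rfloor$ is residual selection. Type (b) includes stratified and systematic selection after a random permutation of the survivors.

We recall the central limit theorem for multinomial selection (\cite{CER}; see also \cite[Theorem 5.2]{GL}). With $h_k=P(A_n\mid\HH_k)$ and $A_{-1}=\Omega$,
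\begin{equation}\label{clt}
\sqrt N\Big(\frac{Z^N}{p}-1\Big)\Longrightarrow\mathcal N(0,V_n),\qquad V_n=\sum_{k=0}^n\Big(\frac{P(A_{k-1})\,E h_k^2}{p^2}-1\Big).
\end{equation}
All terms of this sum are nonnegative. The proof of \eqref{main} does not use \eqref{clt}.

\section{Genealogical Trees and Generating Functions}
By a \emph{tree} we mean a finite ordered rooted tree with vertices in levels $0,\ldots,n$, each vertex being declared live or dead. The root is live and has level $0$, and dead vertices have no children. We run the history along a tree $t$: the root receives a copy of $H_0$, and each child makes an independent transition from the state of its parent. Let $P_t$ be the probability that, for every $k$, the event $A_k$ occurs at all live vertices of level $k$ and at no dead one. The history is \emph{nondegenerate} if $P_t>0$ for every tree.

\begin{lem}\label{lem:nd}
Both histories in \eqref{hist} are nondegenerate if
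\begin{equation}\label{hyp}
P(0<T_1<\cdots<T_n\le T)>0.
\end{equation}
\end{lem}
\proof The argument is the same for both. Let $G$ be the event in \eqref{hyp} and $G_k=\{P(G\mid\HH_k)>0\}$. Up to null sets, $G_k\subset A_k$, and $P(G_k\mid\HH_{k-1})\ge P(G\mid\HH_{k-1})>0$ on $G_{k-1}$. The $\HH_{k-1}$-measurable event $\{X(S_{k-1})\notin B_k\}$ contains $G$, hence also $G_{k-1}$. On this event some ball around $X(S_{k-1})$ is disjoint from $B_k$. By Girsanov's theorem, $X$ stays in that ball until time $T$ with positive conditional probability. So $P(A_k^c\mid\HH_{k-1})>0$ on $G_{k-1}$.

Downward induction on $k$ now shows that, from almost every state in $G_k$, each subtree with a live root of level $k$ is realized with positive probability. Finally $P(G_0)>0$. \qed

Fix $\delta\in(0,1/2]$ and let $L=\lceil C/\delta\rceil$, with $C=1$ if no rule of type (b) is used. A \emph{record} consists of integers $s_1,\ldots,s_n\in[\delta N,N]$, with $s_0=N$, and of a histogram $(c_{k,j})_{0\le j\le L}$ for each level $k<n$ of type (b). The histogram must be one that the rule can produce from $s_k$ survivors. A run has this record if $\bN=s$ and, at each such level, exactly $c_{k,j}$ survivors have $j$ children.

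To a record we attach formal variables with prescribed exponents, and series $Q_0,\ldots,Q_{n-1}$.
\begin{itemize}
\item For $1\le k\le n$ there is a variable $z_k^\dagger$, with exponent $c_k^\dagger=N-s_k$.
\item At a level $k<n$ of type (a), let $r_k=r(N,k,s_k)$. There is one variable $z_k$, with exponent $c_k=N-r_ks_k$, and
$$Q_k(u)=u^{r_k}e^{z_ku}.$$
\item At a level $k<n$ of type (b), let $r_k$ be a value of $j$ maximizing $c_{k,j}$. For each $j\ne r_k$ in $\{0,\ldots,L\}$ there is a variable $z_{k,j}$, with exponent $c_{k,j}$, and
$$Q_k(u)=u^{r_k}+\sum_{j\ne r_k}z_{k,j}u^j.$$
\end{itemize}
We collect the variables in a vector $z=(z_\alpha)_{\alpha\le D}$ and the exponents in $c\in\NN^D$, where $\NN=\{0,1,\ldots\}$. We use multi-index notation with $0^0=1$, and $e_\alpha$ is the $\alpha$th unit vector.

In a tree, give the factor $z_k^\dagger$ to each dead vertex of level $k$. To each live vertex of level $k<n$ with $j$ children, give the coefficient of $u^j$ in $Q_k(u)$. The product of all these factors is a monomial $w(t)z^{\nu(t)}$ with $w(t)\ge0$. A live vertex with $r_k$ children contributes the factor $1$. Define
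\begin{equation}\label{F}
F(z)=\sum_t w(t)P_t\,z^{\nu(t)},\qquad F(z)^N=\sum_{\nu\in\NN^D}f_N(\nu)z^\nu .
\end{equation}
Since $r_k\le L$, only finitely many functions $F$ arise as $N$ and the record vary.

\begin{lem}\label{lem:exact}
The probability of a record is $\omega f_N(c)$, where $\omega>0$ depends on $N$, the record and the selection rule, but not on the history. For multinomial selection $\omega=\prod_{k=0}^{n-1}N!\,s_k^{-N}$.
\end{lem}
\proof A run produces an ordered forest $(t_1,\ldots,t_N)$, one tree for each initial particle. The forests with the given record are exactly those with all $w(t_i)>0$ and $\sum_i\nu(t_i)=c$. Indeed, suppose that such a forest has $s_k$ live vertices of level $k$, as it does for $k=0$. The exponents of the variables in $Q_k$ force $N$ vertices at level $k+1$, and in type (b) they force the histogram. The exponent of $z^\dagger_{k+1}$ then forces $s_{k+1}$ live vertices. The converse is clear.

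Given the number of survivors, offspring numbers are drawn independently of the states. Hence the probability of one such forest is $\prod_iP_{t_i}$ times the product over $k$ of the probabilities of its offspring vectors. In type (a) the vector $(j_1,\ldots,j_{s_k})$ has probability
$$c_k!\,s_k^{-c_k}\prod_i\frac1{(j_i-r_k)!}.$$
In type (b) its probability depends only on the histogram, by exchangeability. So the forest has probability $\omega\prod_iw(t_i)P_{t_i}$ with $\omega$ as stated. Summing over the forests gives the result. \qed

The next lemma is the only place where the two histories are compared.

\begin{lem}\label{lem:jensen}
$F$ is an entire function. If $\bar H$ is coarser than $H$, then $\bar F(z)\le F(z)$ for all $z\in[0,\infty)^D$.
\end{lem}
\proof Fix $z\in[0,\infty)^D$. Put $U_n=1$ and, for $k=n,\ldots,1$,
$$Y_k=E\big[z_k^\dagger I_{A_k^c}+I_{A_k}U_k\mid\HH_{k-1}\big],\qquad U_{k-1}=Q_{k-1}(Y_k).$$
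Decompose a subtree according to the children of its root. By induction, $U_k$ is on $A_k$ the weighted sum in \eqref{F}, taken over the subtrees with a live root of level $k$ in state $H_k$. Thus $F(z)=EU_0$. Each $U_k$ is bounded, so the series converges on $[0,\infty)^D$ and $F$ is entire.

We show that $\bar U_k\le E[U_k\mid\bar\HH_k]$, which is clear for $k=n$. Suppose that it holds for $k$. As $A_k\in\bar\HH_k$ and $\bar\HH_{k-1}\subset\bar\HH_k\cap\HH_{k-1}$, we get $\bar Y_k\le E[Y_k\mid\bar\HH_{k-1}]$. The function $Q_{k-1}$ is nondecreasing and convex on $[0,\infty)$. By Jensen's inequality,
$$\bar U_{k-1}\le Q_{k-1}\big(E[Y_k\mid\bar\HH_{k-1}]\big)\le E[U_{k-1}\mid\bar\HH_{k-1}].$$
Taking expectations for $k=0$ completes the proof. \qed

\section{Uniform Estimates of the Coefficients}
An inequality between the values of two series does not order their coefficients. We show here that the values determine $f_N(c)$ up to a bounded factor. Some coordinates of $c$ may stay bounded or grow slowly with $N$, so the estimate must be uniform across the Poisson and Gaussian regimes. We write $\asymp$ for an inequality in both directions up to positive constants.

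\begin{lem}\label{lem:local}
Let $F(z)=\sum_\nu f(\nu)z^\nu$ be entire, with $f\ge0$ and $f(0)>0$, and put $\psi=\log F$. Let $\KK\subset[0,\infty)^D$ be compact. Assume that for every $z\in\KK$ and every $\alpha$ there is $\nu$ with
\begin{equation}\label{aper}
f(\nu)z^\nu>0\quad\text{and}\quad f(\nu+e_\alpha)>0 .
\end{equation}
Then there is $N_0$ such that
$$f_N(c)\asymp F(z)^Nz^{-c}\prod_\alpha(1+c_\alpha)^{-1/2},$$
uniformly over $N\ge N_0$, $z\in\KK$ and $c\in\NN^D$ satisfying $c_\alpha=Nz_\alpha\partial_\alpha\psi(z)$ for all $\alpha$.
\end{lem}
\proof By \eqref{aper}, $\partial_\alpha\psi>0$ on $\KK$, so $c_\alpha\asymp Nz_\alpha$. Let $\varphi$ be the characteristic function of the probability $\rho(\nu)=f(\nu)z^\nu/F(z)$ on $\NN^D$. Fourier inversion gives
\begin{equation}\label{fourier}
\frac{f_N(c)z^c}{F(z)^N}=(2\pi)^{-D}\int_{[-\pi,\pi]^D}\varphi(\xi)^Ne^{-ic\cdot\xi}\,d\xi .
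\end{equation}
Moreover
\begin{align*}
1-|\varphi(\xi)|^2&=\sum_{\nu,\nu'}\rho(\nu)\rho(\nu')\big(1-\cos(\xi\cdot(\nu'-\nu))\big)\\
&\ge F(z)^{-2}\sum_\alpha z_\alpha(1-\cos\xi_\alpha)\sum_\nu f(\nu)f(\nu+e_\alpha)z^{2\nu}.
\end{align*}
The inner sum is positive and lower semicontinuous on $\KK$, hence bounded below there. So for some $\kappa>0$,
\begin{equation}\label{dom}
|\varphi(\xi)|^N\le\exp\Big(-\kappa\sum_\alpha c_\alpha\xi_\alpha^2\Big),\qquad\xi\in[-\pi,\pi]^D .
\end{equation}

Consider any sequence of admissible triples $(N,z,c)$ with $N\to\infty$. It suffices to find a subsequence along which \eqref{fourier}, multiplied by $\prod_\alpha(1+c_\alpha)^{1/2}$, has a limit in $(0,\infty)$. We may assume that $z$ converges in $\KK$, that $c_\alpha\to\infty$ for $\alpha$ in a set $J$, and that $c_\alpha$ is constant for $\alpha\notin J$. Substitute $\xi_\alpha=v_\alpha/\sqrt{c_\alpha}$ for $\alpha\in J$ and $\xi_\alpha=v_\alpha$ otherwise.

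Fix $v$ and put $\zeta_\alpha=z_\alpha(e^{i\xi_\alpha}-1)$, so that $\varphi(\xi)=F(z+\zeta)/F(z)$. For $\alpha\notin J$ we have $\zeta_\alpha=O(1/N)$. For $\alpha\in J$,
$$\sqrt N\zeta_\alpha=iv_\alpha\big(z_\alpha/\partial_\alpha\psi(z)\big)^{1/2}+o(1),$$
which converges. The function $\psi$ is holomorphic near the limit of $z$. By Taylor's formula the integrand in \eqref{fourier} is the exponential of
$$\sum_\alpha c_\alpha(e^{i\xi_\alpha}-1-i\xi_\alpha)+\frac N2\sum_{\alpha,\beta}\partial_\alpha\partial_\beta\psi(z)\,\zeta_\alpha\zeta_\beta+O(N^{-1/2}).$$
This tends to $-\Theta(v_J)+\sum_{\alpha\notin J}c_\alpha(e^{iv_\alpha}-1-iv_\alpha)$, where $\Theta$ is a real quadratic form on $\RR^J$. By \eqref{dom}, $\Theta$ is positive definite and dominated convergence applies. Hence
$$\frac{f_N(c)z^c}{F(z)^N}\prod_{\alpha\in J}\sqrt{c_\alpha}\ \longrightarrow\ (2\pi)^{-|J|}\int_{\RR^J}e^{-\Theta(v)}dv\ \prod_{\alpha\notin J}\frac{e^{-c_\alpha}c_\alpha^{c_\alpha}}{c_\alpha!},$$
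and this limit lies in $(0,\infty)$. \qed

We return to the function $F$ of \eqref{F} and define
\begin{equation}\label{Phi}
\Phi(y)=-\log\inf_{z\in(0,\infty)^D}F(z)z^{-y},\qquad y\in[0,\infty)^D .
\end{equation}

\begin{lem}\label{lem:coef}
For a nondegenerate history, uniformly over all $N\ge1$ and all records,
$$f_N(c)\asymp e^{-N\Phi(c/N)}\prod_\alpha(1+c_\alpha)^{-1/2}.$$
\end{lem}
\proof We may fix one of the finitely many functions $F$. Put $y=c/N$, with coordinates named like those of $z$. The tree without dead vertices in which every vertex of level $k<n$ has $r_k$ children shows that $F(0)>0$.

\emph{Step 1.} We show that there are $\kappa>0$ and a finite set $\mathcal T$ of trees with $w(t)P_t>0$, both independent of $N$ and of the record, such that each vector $y'=y+\kappa e_\alpha$ lies in the convex hull of $\{\nu(t):t\in\mathcal T\}$. Put $a_0=1$ and
$$g_{k+1}=\begin{cases}r_ka_k+y'_k&\text{in type (a)},\\ r_ka_k+\sum_{j\ne r_k}(j-r_k)y'_{k,j}&\text{in type (b)},\end{cases}\qquad a_{k+1}=g_{k+1}-(y')^\dagger_{k+1}.$$
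For $\kappa=0$ we have $g_k=1$ and $a_k=s_k/N\ge\delta$. In type (b) we then also have
$$a_k-\sum_{j\ne r_k}y'_{k,j}=c_{k,r_k}/N\ge\delta/(L+1).$$
All these quantities are affine in $y'$, with coefficients bounded in terms of $n$ and $L$. So there is $\kappa\in(0,1]$, depending only on $n,L,\delta$, for which $a_k\ge\delta/2$ and, in type (b), $\sum_{j\ne r_k}y'_{k,j}\le a_k$.

Now grow a random tree by independent choices. A vertex of level $k\ge1$ is dead with probability $(y')_k^\dagger/g_k$. In type (a), a live vertex of level $k<n$ has $r_k$ children plus a random number of further ones; this number has mean $y'_k/a_k\le4/\delta$ and takes at most two consecutive values. In type (b) it has $j\ne r_k$ children with probability $y'_{k,j}/a_k$, and $r_k$ children otherwise. By induction, level $k$ has on average $g_k$ vertices, of which $a_k$ are live. Therefore $E\nu(t)=y'$. No vertex has more than $L+4/\delta+1$ children, which gives the finite set $\mathcal T$.

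\emph{Step 2.} Let $\eps=\min_{t\in\mathcal T}w(t)P_t$. By Step 1 and the inequality of arithmetic and geometric means,
$$F(z)\ge\eps z^{y+\kappa e_\alpha}\qquad\text{for all }z\in[0,\infty)^D\text{ and all }\alpha.$$
Since $F$ is continuous and nondecreasing, the infimum in \eqref{Phi} may be taken over those $z\ge0$ for which $z_\alpha>0$ exactly when $y_\alpha>0$. On this set $F(z)z^{-y}$ is at least $\eps\max_\alpha z_\alpha^\kappa$ and at least $F(0)z^{-y}$. The infimum is at most $F(1,\ldots,1)$. It is therefore attained at a point $z$ of this set with $\max_\alpha z_\alpha\le R:=(F(1,\ldots,1)/\eps)^{1/\kappa}$. At this point
\begin{equation}\label{saddle}
y_\alpha=z_\alpha\partial_\alpha\psi(z)\le R'z_\alpha\qquad\text{for all }\alpha,
\end{equation}
where $R'\ge1$ bounds the first derivatives of $\psi$ on $[0,R]^D$.

If $r_k\ge1$, then $Q_k'(1)\ge1$. If $r_k=0$, then $y_k=1$ in type (a) and $\sum_jjy_{k,j}=1$ in type (b), so \eqref{saddle} gives $Q_k'(1)\ge1/R'$. Hence the minimizer lies in the fixed compact set
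$$\KK=\{z\in[0,R]^D:\ Q_k'(1)\ge1/R'\text{ for all }k<n\}.$$

\emph{Step 3.} We check \eqref{aper} for $z\in\KK$. For each $l<n$ there is $j_l\ge1$ such that $u^{j_l}$ has a positive coefficient in $Q_l(u)$ at this $z$. Suppose that $z_\alpha$ is one of $z_k^\dagger$, $z_k$, $z_{k,j}$. Let $t$ be the tree without dead vertices whose vertices of level $l$ have $j_l$ children for $l<k$, and $r_l$ children for $k\le l<n$. Then $w(t)z^{\nu(t)}>0$, and $t$ has a vertex of level $k$.

If $z_\alpha=z_k^\dagger$, declare this vertex dead and remove its descendants. If $z_\alpha=z_k$ or $z_{k,j}$, change its number of children to $r_k+1$ or $j$ respectively, all its descendants being live and having $r_l$ children at each level $l<n$. The new tree $t'$ has $w(t')>0$ and $\nu(t')=\nu(t)+e_\alpha$. As $P_t,P_{t'}>0$, condition \eqref{aper} holds.

Lemma \ref{lem:local} and \eqref{saddle} now give the estimate for $N\ge N_0$. For $N<N_0$ there are finitely many records. For each of them $\Phi(y)$ is finite by Step 2, and $f_N(c)>0$ because some forest has that record. \qed

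\section{Particle Approximations and Domination in Law}
\begin{theo}\label{th:main}
Let $Z^N$ and $\bar Z^N$ be the classical and the marginalized estimators for a switching diffusion satisfying \eqref{hyp}. More generally, let them come from any nondegenerate histories $H$ and $\bar H$, with $\bar H$ coarser than $H$. Suppose that both use the same selection rules, of type (a) or (b). For every $\delta\in(0,1/2]$ there is $K<\infty$ such that the following hold for all $N\ge1$.
\begin{itemize}
\item[(i)] $P(\bar\bN=s)\le K\,P(\bN=s)$ for every integer vector $s\in[\delta N,N]^n$.
\item[(ii)] $E\,\ell(\bar Z^N)\le K\,E\,\ell(Z^N)$ for every function $\ell:[0,1]\to[0,\infty)$ that is constant on $[0,\delta)$.
\end{itemize}
\end{theo}
\proof (i) By Lemmas \ref{lem:exact} and \ref{lem:coef}, the ratio of the probabilities of a record under $\bar H$ and under $H$ is
$$\frac{\bar f_N(c)}{f_N(c)}\asymp\exp\big\{-N\big(\bar\Phi(c/N)-\Phi(c/N)\big)\big\}.$$
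Lemma \ref{lem:jensen} gives $\bar\Phi\ge\Phi$, so this ratio is bounded uniformly in $N$ and in the record. Summing over the histograms proves (i).

(ii) The outcomes of a run are partitioned by the events $\{\bN=s\}$ of part (i), together with the events
\begin{equation}\label{cell}
\{N_1=s_1,\ldots,N_k=s_k\},\qquad 1\le k\le n,\quad s_1,\ldots,s_{k-1}\ge\delta N>s_k\ge0 .
\end{equation}
On \eqref{cell} the estimator is less than $\delta$. So $\ell(Z^N)$ is constant on each cell of the partition, with the same value for both systems. It remains to compare the probabilities of the cells \eqref{cell}.

Stop both histories at level $k$ and replace $A_k$ by $A_{k-1}\setminus A_k$. This exchanges live and dead vertices at the last level, so the stopped histories are nondegenerate. In the new model \eqref{cell} says that the numbers of survivors are $(s_1,\ldots,s_{k-1},N-s_k)$, and $N-s_k\ge\delta N$. Part (i) applies to each of these $n$ models, and we take the largest constant. \qed

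\begin{rem}\rm
Take $\delta\le p/2$. Part (ii) gives
$$P\big(|\bar Z^N/p-1|\ge a\big)\le K\,P\big(|Z^N/p-1|\ge a\big)\qquad\text{for all }N\ge1\text{ and }0\le a\le1-\delta/p,$$
where $a$ may depend on $N$ in any way. For multinomial selection, let $\ell(x)$ be the indicator that $\sqrt N(x/p-1)$ lies in a given bounded interval, and let $N\to\infty$. By \eqref{clt}, the density of $\mathcal N(0,\bar V_n)$ is at most $K$ times that of $\mathcal N(0,V_n)$. At infinity this yields $\bar V_n\le V_n$, which is \cite[Theorem 5.3]{GL}. At the origin it yields $K\ge(V_n/\bar V_n)^{1/2}$, so a constant is unavoidable.
\end{rem}

\begin{rem}\rm
For multinomial selection, which is the setting of \cite[Theorem 5.3]{GL}, Theorem \ref{th:main} holds for all large $N$ without nondegeneracy; $p>0$ is enough. If $p_k=1$, no particle of either system dies at level $k$, and we delete the variable $z_k^\dagger$ and the corresponding cells \eqref{cell}. Call \emph{broom of level $k$} a line of live vertices from level $0$ to level $k-1$ whose last vertex has $M$ childless children, either all live or (if $p_k<1$) all dead. For a broom, $P_t$ is $E[P(A_k\mid\HH_{k-1})^M]$ or $E[P(A_{k-1}\setminus A_k\mid\HH_{k-1})^M]$, and is positive.

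In Lemma \ref{lem:coef}, the bare root gives $F(0)>0$. Step 3 with $j_l=1$ uses only the bare root and brooms with $M=1$. In Step 1 take $\kappa=\delta/2$ and $M\ge4n/\delta$, and define $\beta_n,\ldots,\beta_1$ by $M\beta_k+\sum_{l>k}\beta_l=y'_{k-1}$. Since $y'_{k-1}\le2$ and $y'_{k-1}-(y')_k^\dagger\ge\delta/2$, downward induction gives $(y')_k^\dagger\le M\beta_k\le2$. Give mass $(y')_k^\dagger/M$ to the dead broom of level $k$, the rest of $\beta_k$ to the live one, and $1-\sum_k\beta_k$ to the bare root. Then $E\nu(t)=y'$. Nothing else changes for $N\ge N_0$.
\end{rem}

We next measure the gain for multinomial selection. In this case there is a single function $F$, with $Q_k(u)=e^{z_ku}$. For $q\in(0,1]^n$ put $q_0=1$, let $y(q)$ have coordinates $y_k=1$ and $y_k^\dagger=1-q_k$, and define
$$I(q)=\Phi(y(q))+\sum_{k=0}^{n-1}(1+\log q_k).$$

\begin{theo}\label{th:rate}
In the setting of Theorem \ref{th:main}, let the selection be multinomial.
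\begin{itemize}
\item[(i)] Uniformly over $N\ge1$ and integer vectors $s\in[\delta N,N]^n$,
$$P(\bN=s)\asymp e^{-NI(s/N)}\prod_{k=1}^n(1+N-s_k)^{-1/2}.$$
The same holds for $\bar\bN$ with $\bar I$, and $\bar I\ge I$ on $(0,1]^n$.
\item[(ii)] Suppose that $\bar V_n<V_n$. Then $\bar I>I$ almost everywhere. Moreover, for every $\gamma<\gamma_0:=\frac12(\bar V_n^{-1}-V_n^{-1})$ there are $a_0>0$ and $N_0$ such that, for $N\ge N_0$ and $N^{-1/2}\le a\le a_0$,
$$P\big(|\bar Z^N/p-1|\ge a\big)\le e^{-\gamma Na^2}\,P\big(|Z^N/p-1|\ge a\big).$$
\end{itemize}
\end{theo}
\proof (i) By Stirling's formula $\omega\asymp N^{n/2}e^{-nN}\prod_{k<n}(s_k/N)^{-N}$. Combine this with Lemmas \ref{lem:exact}, \ref{lem:jensen} and \ref{lem:coef}.

(ii) The function $\tau\mapsto\log F(e^{\tau_1},\ldots,e^{\tau_D})$ is real analytic, and its Legendre transform is $\Phi$. Its Hessian is a covariance matrix, which is positive definite because the support of $f$ contains a pair $\nu,\nu+e_\alpha$ for each $\alpha$. By \eqref{saddle}, $y(q)$ is in the range of its gradient for $q\in(0,1)^n$. The inverse function theorem shows that $I$ is real analytic on $(0,1)^n$.

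By nondegeneracy $\bp=(p_1,\ldots,p_n)\in(0,1)^n$. Up to their order, the particles of each level are conditionally independent and identically distributed. By Hoeffding's inequality and induction on $k$, the average of a bounded function $g$ over level $k$ is within any fixed distance of $E[g(H_k)\mid A_{k-1}]$, except with exponentially small probability. In particular, for every neighbourhood $\mathcal U$ of $\bp$ there is $\lambda>0$ with
\begin{equation}\label{conc}
P(\bN/N\notin\mathcal U)=O(e^{-\lambda N}).
\end{equation}
Together with (i), this gives $I\ge0$ on $(0,1)^n$ and $I(\bp)=0$. Thus $I(\bp+u)=\frac12u^*Gu+O(|u|^3)$ for a symmetric matrix $G$. Summing the lower bound in (i) over $|s-N\bp|\le R\sqrt N$ and letting $N\to\infty$, we see that $\int_{|v|\le R}e^{-v^*Gv/2}dv$ is bounded in $R$. So $G$ is positive definite. Put $\|u\|^2=u^*Gu$, $l=(1/p_k)_k$ and $\sigma^2=l^*G^{-1}l$. Then $\sigma=\max_{\|u\|=1}l\cdot u$, and $\bN/N=\bp+u$ implies $Z^N/p-1=l\cdot u+O(|u|^2)$.

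We claim that for each $\eps\in(0,1)$ there are $K_1,a_0,N_0$ such that, for $N\ge N_0$ and $N^{-1/2}\le a\le a_0$,
\begin{equation}\label{tails}
K_1^{-1}e^{-(1+\eps)Na^2/(2\sigma^2)}\le P\big(|Z^N/p-1|\ge a\big)\le K_1e^{-(1-\eps)Na^2/(2\sigma^2)}.
\end{equation}
On a small neighbourhood $\mathcal U$ of $\bp$ we have $I(\bp+u)\ge(1-\eps/3)\|u\|^2/2$, and the event in \eqref{tails} forces $\|u\|^2\ge(1-\eps/3)a^2/\sigma^2$. It therefore forces
$$I(\bp+u)\ge(1-\eps)a^2/(2\sigma^2)+\eps\|u\|^2/6 .$$
The sums $N^{-n/2}\sum_se^{-\eps N\|s/N-\bp\|^2/6}$ are bounded. So (i) and \eqref{conc} give the upper bound, provided $a_0^2\le2\lambda\sigma^2$. For the lower bound, fix a closed ball $\mathcal B$ in the nonempty open set $\{v:\ l\cdot v>1,\ \|v\|^2<(1+\eps)/\sigma^2\}$. For small $a$, every $u\in a\mathcal B$ corresponds to the event and satisfies $I(\bp+u)\le(1+\eps)a^2/(2\sigma^2)$. For large $N$ the ball $N(\bp+a\mathcal B)$ contains at least a constant times $N^{n/2}$ lattice points. Summing (i) over them proves \eqref{tails}.

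Take $a=t/\sqrt N$ in \eqref{tails}, and let first $N\to\infty$, then $t\to\infty$, then $\eps\to0$. By \eqref{clt} we get $\sigma^2=V_n$. In the same way $\bar\sigma^2=\bar V_n$. Hence $\bar G\ne G$. The analytic function $\bar I-I\ge0$ is thus not identically zero, and so it is positive almost everywhere.

Finally let $\gamma<\gamma'<\gamma_0$ and $t=a\sqrt N\ge1$. By \eqref{tails} for both systems, with $\eps$ small, the ratio of the two error probabilities is at most a constant times $e^{-\gamma't^2}$. This is at most $e^{-\gamma t^2}$ once $t$ exceeds some $t_0$. On $[1,t_0]$, by \eqref{clt}, the ratio converges uniformly to $\Psi(t/\bar\sigma)/\Psi(t/\sigma)$, where $\Psi$ is the standard normal tail. This limit is at most $e^{-\gamma_0t^2}$, because $e^{x^2/2}\Psi(x)$ is decreasing. Enlarging $N_0$ completes the proof. \qed

\section{Conclusion}
The advantage of the Wonham filter extends from the asymptotic variance to the law of the estimator, uniformly in the population size. The constant $K$ depends on the model, the levels, the selection rule and $\delta$, and our proof does not give its value. The comparison is at equal $N$ and leaves out the cost of integrating the filter. We close with three examples, all with multinomial selection. The first shows that the gain can be very large. The other two show that two natural strengthenings are false.

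\begin{ex}\rm
Let $d=1$, $\Lambda=0$, $X(0)=0$ and $B_k=[k,\infty)$ for $k\ge1$. Let the drift be $+1$ in a mode of probability $\eps=e^{-2n}$, and $-1$ in the other mode. The posterior odds of the first mode are $\eps e^{2X(t)}/(1-\eps)$, so $X$ is itself Markov, a well known property of this mixture (compare \cite{RP}). As $T\to\infty$, the variances \eqref{clt} tend to their values for $T=\infty$, by monotone convergence of $P(A_k)$, $h_k$ and $\bar h_k$. For $T=\infty$ we have $P(A_k)=\eps+(1-\eps)e^{-2k}$, so $p\le2\eps$ and $p_k\ge e^{-2}$. Also $\bar h_k$ is constant on $A_k$, and $Eh_0^2\ge\eps$. Hence in this limit
$$\bar V_n=\sum_{k=1}^n\Big(\frac1{p_k}-1\Big)\le(e^2-1)n,\qquad V_n\ge\frac{e^{2n}}4-1 .$$
For large $n$ and $T$, the exponent $\gamma_0$ gained in Theorem \ref{th:rate} is thus at least of order $1/n$. The exponent $1/(2V_n)$ of the classical estimator in \eqref{tails} is $O(e^{-2n})$.
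\end{ex}

\begin{ex}\label{ex:var}\rm
For each $N\ge2$ there is a switching diffusion satisfying \eqref{hyp} with $\Var\bar Z^N>\Var Z^N$. Take $d=1$, $n=2$, $T=1/2$, $\Lambda=0$, $X(0)=0$, $B_1=[1,\infty)$ and $B_2=[R,\infty)$. There are two equally likely modes, with drifts $b_1(x)=\tanh(1-x)$ and $b_2=0$. Let $\alpha_i$ and $\beta_i$ be the probabilities of $A_1$ and $A_2$ in mode $i$, and put $\eps=1/N$.

Let $\eta^N$ denote the average over the particles of level 1. Given these particles $N_2$ is binomial, so $EZ^N=p$ and
$$E(Z^N)^2=(1-\eps)E[\eta^N(h_1)^2]+\eps E[\eta^N(I_{A_1})\eta^N(h_1)].$$
For bounded $\HH_1$-measurable $u$ and $v$,
$$E[\eta^N(u)\eta^N(v)]=\eps E[uv]+(1-\eps)\big\{Eu\,Ev+\eps\Cov(E[u\mid\HH_0],E[v\mid\HH_0])\big\}.$$
The same formulas hold for $\bar H$, and $\bar\HH_0$ is trivial. Therefore
\begin{equation}\label{diff}
\frac{\Var Z^N-\Var\bar Z^N}{\eps(1-\eps)}=Eh_1^2-E\bar h_1^2+\frac{1-\eps}4(\beta_1-\beta_2)^2+\frac\eps4(\alpha_1-\alpha_2)(\beta_1-\beta_2).
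\end{equation}
We have $|b_1'+b_1^2|\le1$. By the formulas of Girsanov and It\^o, the density of mode 1 with respect to mode 2, at a stopping time $\tau\le1/2$, is $\cosh(1)/\cosh(1-X(\tau))$ times a factor in $[e^{-1/4},e^{1/4}]$. Hence $\alpha_1\ge e^{-1/4}\cosh(1)\,\alpha_2>\alpha_2$, while $\beta_1/\beta_2\to0$ as $R\to\infty$. The drifts are bounded, so $\|h_1\|_\infty\to0$ and $Eh_1^2\le p\|h_1\|_\infty=o(\beta_2)$. The right side of \eqref{diff} is thus at most $-\frac\eps4(\alpha_1-\alpha_2)\beta_2+o(\beta_2)$, which is negative for large $R$.
\end{ex}

\begin{ex}\rm
For general histories, Theorem \ref{th:main} fails with $\delta=0$. Let $n=2$, let $\HH_0$ be trivial and let $p_1=1/10$. On $A_1$, let $A_2$ have probability $1/4$ or $3/4$ according to an independent fair coin. The history $H$ records the coin at level 1, while $\bar H$ records only the events $A_k$. Take $N=2v$ with $v$ prime. The estimator equals $v/N^2$ only if the counts are $(1,v)$ or $(v,1)$. Hence
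$$\frac{P(Z^N=v/N^2)}{P(\bar Z^N=v/N^2)}\le\frac{P(N_1=1)\binom{2v}{v}(3/16)^v+P(N_1=v)}{P(N_1=1)\binom{2v}{v}4^{-v}}=\Big(\frac34\Big)^v+\frac9{2v}\Big(\frac49\Big)^v\longrightarrow0 .$$
\end{ex}

\end{document}
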